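# Verifying Quantized ReLU Graph Neural Networks With One Neuron per Layer is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sälzer, Schwarzentruber and Troquard showed that the linear-constrained validity problem (LVP) for quantized Graph Neural Networks (GNNs) is PSPACE-complete. Their hard instances have unbounded width. We show that LVP remains PSPACE-hard when every layer is a single neuron, taken from a fixed list of six. This holds on directed graphs with any out-degree bound of at least two, for sum or max aggregation, for ReLU or truncated ReLU, and in every saturating arithmetic that contains the integers from −3 to 3. With sum aggregation and logarithmically many bits, hardness extends to undirected graphs of unbounded degree. Over saturating integers, a smallest directed counterexample for a one-neuron GNN with $L$ layers can have $2^{\Omega(L)}$ nodes, which is optimal for bounded out-degree.

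## 1 Introduction

A Graph Neural Network (GNN) labels the nodes of a graph by repeatedly combining the state of each node with an aggregate of the states of its neighbors. In deployed GNNs these states are *quantized*: every number has a fixed number of bits. Sälzer et al. [2025] asked how hard it is to guarantee that such a network meets a linear specification on all graphs. They called this the linear-constrained validity problem (LVP) and proved it PSPACE-complete. Their lower bound needs only three-bit numbers and out-degree two. However, it spends one feature on each subformula of a modal formula, so the hard networks are wide.

It is tempting to blame the width. A feedforward network of constant width and precision has constantly many states per layer, so it can be verified in linear time however deep it is. One might hope for something similar with narrow GNNs. The narrowest ones look as follows.

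**Example 1.** A moderation tool keeps one flag for each account in a follower network. It clears all flags and then runs a list of rules, each applied to all accounts at once. Typical rules are:

- "Invert every flag."
- "Flag exactly the accounts that follow a flagged account."
- "Unflag the accounts that follow three or more flagged accounts."

Each rule is one neuron. The tool cannot set an intermediate result aside, since each rule overwrites the only flag. Its operator wants to know whether the list can ever leave an account flagged.

We show that questions of this kind are as hard as verifying arbitrary quantized GNNs. With no room to store subformulas, our reduction stores its data in distances. It builds a single test on the lengths of maximal walks. Applied at different points of a walk, this one test puts different constraints on where the walk ends, and these constraints encode a quantified Boolean formula.

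Our contributions, for ReLU-like activations and saturating arithmetic, are the following.

- We define *chains*, modal formulas in which each subformula is built from the previous one alone (Section 3), and translate them into one-neuron GNNs (Section 4).
- We prove that satisfiability of chains is PSPACE-hard (Section 5).
- We deduce that LVP is PSPACE-complete with one neuron per layer, three-bit numbers and any out-degree bound $\delta\ge2$ (Theorem 10). With truncated ReLU, every computed state is a single bit.
- We extend hardness to undirected graphs of unbounded degree, using sum aggregation and logarithmically many bits (Theorem 12). For integer formats, we show that directed counterexamples may need exponentially many nodes in the depth (Theorem 13).

## 2 Fundamentals

We write $[i,j]$ for an interval of integers and $X+X'$ for $\{x+x' : x\in X,\ x'\in X'\}$.

**Fixed-width Arithmetic.** An *arithmetic* is a set $\mathbb K\subseteq\mathbb R$ with a nondecreasing rounding map $\mathbb R\to\mathbb K$ that fixes $\mathbb K$. Each sum or product of two numbers is computed exactly and then rounded. The arithmetic is *admissible* if $\mathbb K\supseteq[-3,3]$.

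Saturating three-bit integers are admissible. So are the usual fixed-point and floating-point formats, restricted to finite values and saturating on overflow, and so is $\mathbb R$ itself. Wrap-around arithmetic is excluded.

A *rectifier* is a map $\alpha:\mathbb K\to\mathbb K$ with $\alpha(z)=0$ for $z\le0$, $\alpha(1)=1$, and $\alpha(z)\ge1$ for $z\ge1$. Examples are ReLU and truncated ReLU.

**Graphs.** Graphs are finite and, unless we say otherwise, directed. Each node carries one label from $\mathbb K$. A *sink* is a node without successors. The length of a walk is its number of edges. A walk is *maximal* if it is infinite or ends in a sink.

**Graph Neural Networks.** A *one-neuron GNN* $N$ of depth $L$ is a list of layers $(a_i,b_i,c_i)\in\mathbb K^3$. The state $x^0_u$ of a node $u$ is its label, and
$$x^i_u=\alpha\big(a_i\,x^{i-1}_u+b_i\,\mathit{agg}\{\!\{x^{i-1}_w : u\to w\}\!\}+c_i\big).$$
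Here $\alpha$ is a rectifier and $\mathit{agg}$ is the sum or the maximum, with value $0$ on the empty multiset. The output on a pointed graph is $N(G,v)=x^L_v$. Rounded addition need not be associative, but our hardness theorems hold for every order and bracketing of the sums.

**Definition 2** (Sälzer et al. [2025]). An LVP instance $(N,L_{\rm in},L_{\rm out},\delta)$ consists of a GNN, two systems of linear inequalities, and a bound $\delta\in\mathbb N\cup\{\infty\}$. A *counterexample* is a pointed graph $(G,v)$ of out-degree at most $\delta$ such that the label of $v$ satisfies $L_{\rm in}$ and $N(G,v)$ violates $L_{\rm out}$. The instance is *valid* if it has no counterexample.

**Theorem 3** (Sälzer et al. [2025]). *For every finite $\mathbb K$, LVP is in PSPACE for GNNs of any width, with max aggregation or with successors summed one after the other.*

In our reductions, $L_{\rm in}$ is trivial, $L_{\rm out}$ is $y\le0$, and $N$ outputs $0$ or $1$. We say that $N$ *accepts* $(G,v)$ if it outputs $1$. The counterexamples are then the accepted pointed graphs of out-degree at most $\delta$.

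## 3 Modal Chains

### 3.1 Syntax

Besides $\Box$ and $\Diamond$, we use three derived operators:
$$\mathsf A\varphi=\varphi\wedge\Box\varphi,\qquad \mathsf E\varphi=\varphi\vee\Diamond\varphi,\qquad \mathsf S\varphi=\varphi\wedge\Diamond\varphi .$$
A *chain* of length $\ell$ is a formula $O_1\cdots O_\ell\bot$ with every $O_i\in\{\Box,\Diamond,\mathsf A,\mathsf E,\mathsf S\}$. It is written as a word, or equivalently as a DAG of size $O(\ell)$. We obtain $\varphi^+$ from a chain $\varphi$ by replacing every $\mathsf S$ with $\mathsf{AS}$.

### 3.2 Semantics

As usual, $\Box\varphi$ holds at a node if $\varphi$ holds at all its successors, and $\Diamond\varphi$ holds if $\varphi$ holds at some successor. In a given graph we identify a formula with the set of nodes that satisfy it, and we let the operators act on sets of nodes.

All five operators are monotone, so $\varphi^+$ implies $\varphi$. By induction on $j$, the formula $\mathsf A^j\varphi$ says that $\varphi$ holds at every node reachable in at most $j$ steps. Likewise, $\mathsf E^j\varphi$ says that it holds at some such node.

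**Example 4.** The chain $\Box\bot$ defines the sinks. The chain $\mathsf A\Diamond\Box\bot$ is unsatisfiable, because it asks for a sink that has a successor. The chain $\mathsf A\Diamond\Diamond\Box\bot$ is satisfiable, but it forces maximal walks of lengths two and three, so its models must branch.

## 4 Evaluating Chains With One Neuron

With exact sums and unbounded degree, no neuron computes $\mathsf S$, since enough successors outweigh a node's own state. We get around this by also testing the degree. This is why we need two versions of each chain.

**Theorem 5.** *From a chain $\varphi$ one can compute in linear time a one-neuron GNN $N_\varphi$, made of the six layers below, with the following properties. For every admissible arithmetic, every rectifier, and sum or max aggregation, $N_\varphi$ outputs $0$ or $1$, and:*

1. *if $N_\varphi$ accepts $(G,v)$, then $G,v\models\varphi$;*
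2. *if $G$ has out-degree at most two, then $N_\varphi$ accepts $(G,v)$ if and only if $G,v\models\varphi^+$.*

*Proof.* Consider sum aggregation first, and suppose that all states are bits. Let $x$ be the state of a node and $s$ its number of successors in state $1$. Each of the following layers outputs a value at least $1$ under the given condition, and $0$ otherwise.

| Layer | $(a,b,c)$ | Condition |
|---|---|---|
| `zero` | $(0,0,0)$ | never |
| `not` | $(-1,0,1)$ | $x=0$ |
| `dia` | $(0,1,0)$ | $s\ge1$ |
| `or` | $(1,1,0)$ | $x=1$ or $s\ge1$ |
| `and` | $(2,1,-2)$ | ($x=1$ and $s\ge1$) or $s\ge3$ |
| `cap` | $(3,-1,0)$ | $x=1$ and $s\le2$ |

Rounding does not affect the table. By induction on the bracketing, the computed aggregate equals $s$ if $s\le3$, and is at least $3$ otherwise. For $s\le3$, the only intermediate values that can leave $[-3,3]$ are $x+s$ and $2x+s$. These then round to at least $3$, so the output is still at least $1$. For $s>3$, monotonicity gives the same outcome as for $s=3$.

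The layer `not` sends $0$ to $1$ and every value at least $1$ to $0$. Two copies of it therefore restore bits, and we insert them silently after each layer. Each layer now maps a set of nodes to a set of nodes.

The network starts with `zero` and treats the operators of $\varphi$ from the inside out:

- for $\Diamond$ it applies `dia`, and for $\mathsf E$ it applies `or`;
- for $\Box$ it applies `not`, `dia`, `not`;
- for $\mathsf A$ it applies `not`, `or`, `not`;
- for $\mathsf S$ it applies `and`, then `cap`, then the layers for $\mathsf A$.

The first four operators are computed exactly. For $\mathsf S$, let $X$ be the current set and put $X_1=\texttt{and}(X)$, $X_2=\texttt{cap}(X_1)$ and $X_3=\mathsf AX_2$. If $G$ has out-degree at most two, then $X_2=X_1=\mathsf SX$, and hence $X_3=\mathsf{AS}X$. This proves (2).

In an arbitrary graph, let $u\in X_3$. All successors of $u$ lie in $X_2\subseteq X_1$. Since $u\in X_2$, at most two of its successors lie in $X_1$. So $u$ has at most two successors, and $u\in X_1$ gives $u\in\mathsf SX$. Thus $X_3\subseteq\mathsf SX$. Claim (1) follows by induction, as the operators are monotone.

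With max aggregation, $s$ is replaced by $\min(s,1)$, and the network computes $\varphi^+$ on every graph. ∎

## 5 Satisfiability of Chains

### 5.1 Testing the Lengths of Walks

The operator $\mathsf S$ fails at sinks. Placed under $\Box^j$, it therefore forbids maximal walks of length $j$. It also disturbs the lengths forbidden so far, but only slightly. We absorb this error by working with long blocks of lengths.

**Lemma 6.** *Let $H\ge1$, $Y\subseteq[0,H-1]$ and $k=2H+1$. Define*
$$\beta=\mathsf A^{k-1}B_0B_1\cdots B_{H-1}\bot,\qquad B_i=\begin{cases}\Box^k&\text{if }i\in Y,\\ \mathsf S\,\Box^k&\text{otherwise.}\end{cases}$$

1. *If $u\models\beta$, then every maximal walk from $u$ has a finite length $\lambda$ with $\lfloor\lambda/k\rfloor\in Y$.*
2. *If every maximal walk from $u$ has its length in $\{yk+k-1 : y\in Y\}$, then $u\models\beta^+$.*

*Proof.* For $X\subseteq\mathbb N\cup\{\infty\}$, let $\mathrm{av}(X)$ be the set of nodes from which no maximal walk has its length in $X$. Every node starts a maximal walk, so $\bot=\mathrm{av}(\mathbb N\cup\{\infty\})$. We also have
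$$\Box\,\mathrm{av}(X)=\mathrm{av}(X+\{1\}),\qquad \mathsf A\,\mathrm{av}(X)=\mathrm{av}(X+[0,1]),$$
$$\mathrm{av}\big((X\cup\{0\})+[0,1]\big)\ \subseteq\ \mathsf S\,\mathrm{av}(X)\ \subseteq\ \mathrm{av}(X\cup\{0\}).$$
For the left inclusion, a node on the left lies in $\mathrm{av}(X)$, is not a sink, and has all its successors in $\mathrm{av}(X)$. Applying $\mathsf A$ to that inclusion gives
$$\mathrm{av}\big((X\cup\{0\})+[0,2]\big)\subseteq\mathsf{AS}\,\mathrm{av}(X).$$

Let $Z=\{ik : 0\le i<H,\ i\notin Y\}\cup\{\lambda : Hk\le\lambda\le\infty\}$. We apply these rules from the inside out. Since $\mathsf S$ occurs at most $H$ times, we obtain
$$\beta\subseteq\mathrm{av}(Z+[0,k-1]),\qquad \mathrm{av}(Z+[0,k-1+2H])\subseteq\beta^+ .$$
The first inclusion is (1).

For (2), let $\lambda=yk+k-1$ with $y\in Y$. Every $z\in Z$ with $z\le\lambda$ satisfies $z\le(y-1)k$. Hence $\lambda-z\ge2k-1>k-1+2H$, and the second inclusion applies. ∎

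### 5.2 Encoding a Quantified Boolean Formula

Let $\Psi=Q_1p_1\cdots Q_np_n\,(C_1\wedge\dots\wedge C_m)$ be a closed quantified Boolean formula, where the $C_j$ are clauses and $m\ge2$. Deciding whether $\Psi$ is true is PSPACE-complete [Stockmeyer and Meyer, 1973]. We view $\Psi$ as the usual game between an existential and a universal player.

We identify the set $\mathrm{Lit}$ of literals with $[1,2n]$ and treat clauses as sets of literals. For a literal $l$ with complement $\bar l$, let $\langle l\rangle=\mathrm{Lit}\setminus\{\bar l\}$. This is the set of literals that do not contradict $l$.

**Slots.** Put
$$g=2m,\qquad R=3g,\qquad i_0=g+2,\qquad i_1=(n+2)R .$$
A *slot* is an integer $i\in[i_0,i_1]$. It is labelled by a set $\Lambda_i\subseteq\mathrm{Lit}$. For $r\in[1,n+1]$, *round $r$* consists of consecutive slots starting at $rR$, labelled as follows.

| Round | Labels of its slots |
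|---|---|
| $r\le n$ and $Q_r=\exists$ | $\langle p_r\rangle,\ \langle\neg p_r\rangle$ |
| $r\le n$ and $Q_r=\forall$ | $\langle p_r\rangle,\ \langle p_r\rangle,\ \langle\neg p_r\rangle,\ \langle\neg p_r\rangle$ |
| $r=n+1$ | $C_1,\ C_1,\ C_2,\ C_2,\ \dots,\ C_m,\ C_m$ |

Each round has at most $g$ slots. All other slots, including $i_0$ and $i_1$, are *free* and are labelled $\mathrm{Lit}$.

**The chain.** Put
$$W=2i_1+3,\qquad H=4nW,\qquad k=2H+1,\qquad D=2k,\qquad J=(i_1-g)D-1,$$
$$Y=\{\,2(lW-i) : i\text{ is a slot and }l\in\Lambda_i\,\}\subseteq[0,H-1].$$
Let $\beta$ be the chain that Lemma 6 gives for $H$ and $Y$, and define
$$\Phi=\mathsf A^{J}\ \Diamond^{gD+1}\ \mathsf E^{2D-1}\ \beta .$$
This chain has length $O(n^4m^2)$ and can be computed in polynomial time. With $I_j=[\,j+gD+1,\ j+(g+2)D\,]$, its meaning is:

> (∗) $G,v\models\Phi$ if and only if every walk from $v$ of length $j\le J$ extends to a walk whose length lies in $I_j$ and whose last node satisfies $\beta$.

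The same equivalence holds for $\Phi^+$ and $\beta^+$.

Intuitively, slot $i$ stands for depth $iD$, and a literal $l$ stands for a sink at depth about $lWD$. At depth $iD$, the test $\beta$ says that all sinks below stand for literals in $\Lambda_i$. Each interval $I_j$ contains two consecutive multiples of $D$. The universal player selects a pair of slots by choosing $j$, and the graph answers with one of the two. Where a label is doubled, the answer makes no difference.

### 5.3 Correctness

**Lemma 7.** *If $\Psi$ is true, then $\Phi^+$ holds at the root of a finite tree of out-degree at most two.*

*Proof.* Fix a winning strategy for the existential player. The tree has one branch for each pair $(\nu,C)$, where $\nu$ is an assignment consistent with the strategy and $C$ is one of the $m$ clauses. For each pair, choose a literal $l(\nu,C)\in C$ that is true under $\nu$. The tree branches only as follows.

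- If $Q_r=\forall$, every node at depth $(rR-1)D$ has two children, one for each value of $p_r$.
- Every node at depth $((n+1)R-1)D$ has $m$ descendants at depth $(n+1)RD$, one for each clause. Out-degree two suffices for this, as $m\le D$.

The branch for $(\nu,C)$ ends in a sink at depth $l(\nu,C)\,WD+k-1$, which exceeds $(i_1+2)D$. For $r\le n$, all branches through a node at depth at least $rRD$ agree on $p_1,\dots,p_r$. All branches through a node at depth at least $(n+1)RD$ also agree on $C$.

Let $i$ be a slot. Call a node at depth $iD$ *good* if $l(\nu,C)\in\Lambda_i$ for every branch through it. Each maximal walk from a good node has length $2(lW-i)k+k-1$ for some $l\in\Lambda_i$. So good nodes satisfy $\beta^+$, by Lemma 6(2).

Now let $u$ be a node at depth $j\le J$, and put $i=\lfloor j/D\rfloor+g+1$. Then $iD$ and $(i+1)D$ both lie in $I_j$, and $i_0-1\le i\le i_1$. By (∗), it suffices to find a good descendant of $u$ at one of these two depths.

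If $i$ or $i+1$ is a free slot, any descendant at the corresponding depth is good. This covers the cases $i=i_0-1$ and $i=i_1$.

Otherwise, $i$ and $i+1$ belong to the same round $r$. Then $i\le rR+g-2$, so $j<(rR-2)D$. Thus $u$ lies above any branching that belongs to round $r$. There are three cases.

- If $r\le n$ and $Q_r=\forall$, then $\Lambda_i=\langle l\rangle$ for a literal $l$ of $p_r$. Follow a branch that makes $l$ true. Its node at depth $iD$ is good.
- If $r=n+1$, follow a branch for the clause $\Lambda_i$. Its node at depth $iD$ is good.
- If $r\le n$ and $Q_r=\exists$, follow any branch. If it makes $p_r$ true, its node at depth $iD$ is good. Otherwise its node at depth $(i+1)D$ is good. ∎

**Lemma 8.** *If $\Phi$ holds in some pointed graph, of any out-degree, then $\Psi$ is true.*

*Proof.* Suppose that $G,v\models\Phi$ and that the universal player has a winning strategy. We build a walk from $v$ and derive a contradiction.

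**Queries.** Let the current walk have length at most $j$, where $j\le J$. By (∗), no walk from $v$ of length at most $J$ ends in a sink. So we can extend our walk to length exactly $j$. By (∗) again, we can extend it further to a node satisfying $\beta$, at a position $t\in I_j$. We call this a *query at $j$*, with *witness* $t$.

To *query the slots $i,i+1$* is to query at $j=(i-g)D-k-1$. In that case
$$I_j=[\,iD-k,\ iD+k-1\,]\ \cup\ [\,(i+1)D-k,\ (i+1)D+k-1\,].$$
The *answer* is $i$ if the witness lies in the first part, and $i+1$ otherwise.

**The walk.** First query at $0$. Then play the game, for $r=1,\dots,n$.

- If $Q_r=\exists$, query the two slots of round $r$. The answer has a label $\langle l\rangle$, and the existential player makes $l$ true.
- If $Q_r=\forall$, the universal strategy makes some literal $l$ of $p_r$ true. Query the two slots of round $r$ labelled $\langle l\rangle$.

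The resulting assignment $\nu$ falsifies some clause $C$. Query the two slots for $C$ in round $n+1$. Finally query at $J$, and extend the walk to a maximal one.

All these queries are possible. To see this, count the last one as round $n+2$. Before round $r$, the walk has length at most $((r-1)R+g+2)D$. This is at most $(rR-g-1)D$, because $R=3g$ and $g\ge4$. The query in round $r$ is at a position between $(rR-g-1)D$ and $J$, as required.

**Decoding.** Let $h$ be the length of the maximal walk. Its suffix after any witness $t$ is again maximal. By Lemma 6(1), $h$ is finite and
$$h-t=(lW-i)D+\varepsilon\qquad\text{for some slot }i,\ \text{some }l\in\Lambda_i,\ \text{and }0\le\varepsilon<k. \tag{1}$$
A priori, $i$, $l$ and $\varepsilon$ all depend on $t$.

Rewrite (1) as $h-lWD=t-iD+\varepsilon$. Since $0\le t<(i_1+2)D$, the right-hand side lies between $-i_1D$ and $(i_1+2)D$. This range is shorter than $WD$, so $h$ determines $l$. Hence all witnesses share the same literal $l$. With $\eta=h-lWD$, each witness satisfies
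$$t-iD=\eta-\varepsilon .$$

The first witness has $t\le i_0D\le iD$, so $\eta<k$. The last witness has $t\ge i_1D\ge iD$, so $\eta\ge0$. It follows that $|t-iD|<k$ for every witness. For the queries of rounds $1,\dots,n+1$, the slot $i$ in (1) is therefore the answer to the query.

So $l$ belongs to the label of every answer. By rounds $1,\dots,n$, it contradicts no literal that is true under $\nu$, and hence it is itself true under $\nu$. By round $n+1$, it belongs to $C$. But $\nu$ falsifies $C$, a contradiction. ∎

Since $\Phi^+$ implies $\Phi$, the two lemmas give the following.

**Corollary 9.** *Satisfiability of chains is PSPACE-hard, on all graphs and on graphs of out-degree at most $\delta$ for every $\delta\ge2$.*

## 6 Lower Bounds

### 6.1 Directed Graphs

**Theorem 10.** *Fix an admissible arithmetic, a rectifier, sum or max aggregation, and $\delta\in\{2,3,\dots,\infty\}$. Then LVP is PSPACE-hard for one-neuron GNNs made of the six layers of Theorem 5, with trivial input constraint and output constraint $y\le0$. In the setting of Theorem 3, the problem is PSPACE-complete.*

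*Proof.* Map $\Psi$ to the instance $(N_\Phi,\top,y\le0,\delta)$. If $\Psi$ is true, the tree of Lemma 7 is a counterexample, by Theorem 5(2). Conversely, every counterexample satisfies $\Phi$ by Theorem 5(1), and then $\Psi$ is true by Lemma 8. So the instance is valid exactly when $\Psi$ is false. Hardness follows because PSPACE is closed under complement. ∎

In particular, unless P = PSPACE, verification does not become polynomial when width, input dimension, bit-width and out-degree are all fixed at once.

**Remark 11.** The proof also covers two further settings.

- Over the saturating arithmetic $\{-1,0,1\}$, a sum of bits equals their maximum. The layer $(1,1,-1)$ then computes $\mathsf S$ exactly, provided that the bias is not added last. With that convention, three numbers suffice for hardness.
- For mean aggregation with $\delta=2$ and an admissible $\mathbb K$ containing $\tfrac12$, double every weight $b$. Twice the mean lies in $\{0,1,2\}$ and vanishes exactly when $s=0$, taking the empty mean to be $0$. So the network again computes $\Phi^+$.

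### 6.2 Undirected Graphs

In an undirected graph, each node also hears from its parent. We let many copies of each child outvote the parent. The simulated $\Box$ must then tolerate one exception, and we have to show that an arbitrary graph cannot exploit this.

**Theorem 12.** *With sum aggregation and any rectifier, LVP for one-neuron GNNs is PSPACE-hard on undirected graphs of unbounded degree, when the bit-width is part of the input. Saturating integers with $O(\log L)$ bits suffice, where $L$ is the depth. Hardness also holds in exact arithmetic.*

*Proof.* Let $\ell$ be the length of $\Phi$, and put $q=\ell+1\ge2$. We build $N_\Phi$ as before, with the following replacements. Now $s$ counts the neighbors in state $1$.

| Replaced layer | New $(a,b,c)$ | Condition |
|---|---|---|
| `dia` in $\Diamond$ | $(0,1,1-q)$ | $s\ge q$ |
| `or` in $\mathsf E$ | $(q,1,1-q)$ | $x=1$ or $s\ge q$ |
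| `dia` in $\Box$ | $(0,1,-1)$ | $s\ge2$ |
| `or` in $\mathsf A$ | $(2,1,-1)$ | $x=1$ or $s\ge2$ |
| `and` | $(q+3,1,-2q-2)$ | ($x=1$ and $s\ge q$) or $s\ge2q+3$ |
| `cap` | $(2q+2,-1,0)$ | $x=1$ and $s\le2q+1$ |

Let $\mathbb K$ contain $[-4q-6,\,4q+6]$. All computations with $s\le2q+3$ are then exact. By monotonicity, larger values of $s$ give the same outcome as $s=2q+3$.

The simulated $\Diamond$ now means "at least $q$ neighbors", and the simulated $\Box$ means "all neighbors but at most one". We show that $\Psi$ is true if and only if the network accepts some undirected pointed graph.

(⇒) Take the tree of Lemma 7. Recursively replace the subtree of each child by $q$ copies of it, and forget the orientation. The new tree has degree at most $2q+1$, so the degree conditions in `and` and `cap` play no role.

Let $X$ be a set of original nodes, and let $u$ have $e$ children in $X$. A copy of $u$ then has $qe$ or $qe+1$ neighbors among the copies of $X$. Both $s\ge q$ and $s\ge2$ are thus equivalent to $e\ge1$. By induction over the layers, the network accepts exactly the copies of nodes that satisfy $\Phi^+$. These include the root.

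(⇐) Suppose that the network accepts $(G,v)$. Let $\Phi_i$ be the chain formed by the $i$ innermost operators of $\Phi$. Let $X_i$ be the set computed after the layers for these operators, so that $X_0=\emptyset$ and $v\in X_\ell$.

Suppose first that operator $i$ is $\mathsf S$ and that $u\in X_i$. All neighbors of $u$ but at most one pass `cap`, and hence pass `and`. Since $u$ passes `cap`, at most $2q+1$ of its neighbors pass `and`. So $u$ has degree at most $2q+2$. As $u$ itself passes `and`, it lies in $X_{i-1}$ and has at least $q$ neighbors in $X_{i-1}$.

Now regard each edge of $G$ as two arcs. Whenever operator $i$ is $\Box$ or $\mathsf A$ and $u\in X_i$, the node $u$ has at most one neighbor outside $X_{i-1}$. Delete the arc from $u$ to that neighbor, if there is one. Let $G'$ be the resulting directed graph. Each node has lost at most $\ell<q$ outgoing arcs.

We claim that every node of $X_i$ satisfies $\Phi_i$ in $G'$, by induction on $i$. For $\Box$ and $\mathsf A$, the only offending arc has been deleted. For $\Diamond$, $\mathsf E$ and $\mathsf S$, any $q$ neighbors in $X_{i-1}$ include one that is still a successor. Thus $G',v\models\Phi$, and $\Psi$ is true by Lemma 8. ∎

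### 6.3 Size of Counterexamples

We return to directed graphs. For finite $\delta\ge2$, unravelling a counterexample to depth $L$ gives one with at most $\delta^{L+1}$ nodes. Exponential size is necessary with a single neuron, even though counterexamples may share nodes and contain cycles.

**Theorem 13.** *Fix an admissible arithmetic $\mathbb K\subseteq\mathbb Z$, a rectifier, sum or max aggregation, and $\delta\ge2$. For every $n\ge1$ there is a one-neuron GNN $N$ of depth $O(n)$ such that $(N,\top,y\le0,\delta)$ is not valid and every counterexample has at least $2^n$ nodes.*

*Proof.* Let $p$ hold at the nodes whose label is at least $1$. Since labels are integers, two `not` layers compute $p$. The layer $(1,-1,0)$ then computes $\chi=p\wedge\neg\Diamond p$. The layers of Theorem 5 go on to compute
$$\theta=\mathsf A^{6n}\,\Diamond\Diamond\,\Box^{3n}\chi$$
exactly on all graphs, because $\mathsf S$ does not occur. Call a node *marked* if it satisfies $\Box^{3n}\chi$.

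For a model, take the prefix tree of the binary words of length at most $9n+2$ that do not contain $11$. Let $p$ hold at a word $u$ if $|u|>3n$ and its letter at position $|u|-3n$ is $1$. No edge joins two nodes satisfying $p$, so $\chi$ coincides with $p$. Hence every word that ends in $1$ is marked. Each word $u$ of length at most $6n$ has the marked grandchild $u01$, so the root satisfies $\theta$.

Now let $G,v\models\theta$. From any node within distance $6n-1$ of $v$, we can reach a marked node in exactly two steps, and also in exactly three. So for each $e=(e_0,\dots,e_{n-1})\in\{0,1\}^n$ there is a walk of length $3n$ from $v$ whose node at position $3i+2+e_i$ is marked for every $i$.

Suppose that the walks for two vectors that differ at index $i$ end in the same node $w_0$. Every node within distance $6n$ of $v$ has a successor, so there is a walk $w_0,w_1,\dots,w_{3n}$. Put $t=3i+2$. One of the two walks is marked at position $t$, which gives $w_t\models\chi$. The other is marked at position $t+1$, which gives $w_{t+1}\models\chi$. But no edge joins two nodes satisfying $\chi$. So the $2^n$ walks have distinct endpoints. ∎

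### 6.4 Limits of the Lower Bound

Theorem 10 leaves the network three resources: unbounded depth, branching, and layers that mix a node's own state with the aggregate. Sälzer et al. [2025] observed that LVP is in coNP for bounded depth and a degree bound written in unary. Unless NP = PSPACE, the other two resources are needed as well.

**Proposition 14.** *Fix a finite arithmetic, with successors summed one after the other. LVP for one-neuron GNNs is in coNP if $\delta\le1$. It is in P if every layer has $a=0$ or $b=0$.*

*Proof.* If $\delta\le1$, a counterexample unravels to a labelled path with at most $L+1$ nodes. This path is a polynomial certificate.

For the second claim it suffices to consider trees. Let $V_i\subseteq\mathbb K$ be the set of states that the root of a tree can have after $i$ layers, so that $V_0=\mathbb K$. If $b_i=0$, then $V_i$ is the image of $V_{i-1}$ under layer $i$. If $a_i=0$, then $V_i$ is the image of the set of sums of at most $\delta$ elements of $V_{i-1}$, because subtrees can be chosen independently. These sets of sums grow with the number of summands and stabilize within $|\mathbb K|$ steps. So we can compute $V_L$ and test it against $L_{\rm out}$.

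It remains to handle $L_{\rm in}$. If some $a_i$ is $0$, the output on a tree does not depend on the root's label, so only the satisfiability of $L_{\rm in}$ matters. Otherwise every $b_i$ is $0$, and we take $V_0$ to be the set of solutions of $L_{\rm in}$. ∎

## 7 Related Work

The closest result is the lower bound of Sälzer et al. [2025]. It rests on the translation from graded modal logic to GNNs by Barceló et al. [2020], from which we also take the idea of evaluating modal operators by threshold neurons. Nunn et al. [2024] and Benedikt et al. [2024] obtain PSPACE-completeness results for truncated ReLU in exact arithmetic, with unbounded width.

Later work has established higher lower bounds for richer models. Chernobrovkin et al. [2025] prove (co)NEXPTIME-completeness for quantized GNNs with global readout. Outside the quantized setting, Sälzer [2026] proves NEXPTIME-hardness of degree-bounded satisfiability with sum aggregation. Kuusisto and Lutz [2026] survey the area. We know of no earlier hardness result for GNN verification at width one.

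Encoding a quantified Boolean formula by a tree of assignments goes back to Ladner [1977]. Modal satisfiability stays PSPACE-hard with one variable [Halpern, 1995] and with none [Hemaspaandra, 2001; Chagrov and Rybakov, 2003]. The idea of storing information in distances to sinks comes from these variable-free constructions. Their formulas, however, join separately built subformulas by Boolean connectives, and the standard evaluation of such a connective needs two features. Chains have no such connectives, which is why we need the single test of Lemma 6 and the game of Section 5.2. Other structural parameters of modal formulas are studied by Achilleos et al. [2012] and Praveen [2013].

For feedforward ReLU networks on a real input, Bournez et al. [2026] show that verification is polynomial at width one and NP-complete at width four. Since $\mathbb R$ is admissible, Theorem 10 shows that message passing makes width one PSPACE-hard. One-dimensional GNNs have also been studied for their power to distinguish graphs [Bravo et al., 2024; Kojelis and Lutz, 2026]. Those results store unboundedly much information in one real number, whereas our states can be single bits.

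## 8 Conclusion and Perspectives

Unless PSPACE collapses to a smaller class, no bound on width improves the complexity of verifying quantized ReLU GNNs. One neuron per layer, saturating three-bit numbers and out-degree two already give PSPACE-hardness.

Several questions remain open. Our undirected lower bound uses growing bit-width and degree, and we do not know whether both can be constant. We also do not know whether one-neuron LVP in a fixed format is coNP-hard for out-degree one. Finally, our reduction has a polynomial blow-up, so it does not determine the best possible running time as a function of the depth.
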